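# Randomized Federated Learning with Superquantile Aggregation: Lazy Sketches and the Limits of Local Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of communication rounds needed to find an $\epsilon$-stationary point of the superquantile of smooth nonconvex client losses, when each round delivers one aggregated vector. We give a randomized protocol that takes $\tilde O(\epsilon^{-22/9})$ rounds at every tail threshold. This includes the worst-client objective, for which deterministic first-order protocols need $\Omega(\epsilon^{-8/3})$. The protocol takes $\tilde O(\epsilon^{-7/3})$ rounds at any fixed threshold, and $\tilde O(\epsilon^{-2})$ rounds at every threshold if the clients share their Hessian. We prove that the last two rates are optimal for randomized protocols with stateless clients, however many local steps they take. For the average loss, two rounds suffice when the Hessian is shared.

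## 1 Introduction

A federated model with a small average loss can still serve some clients badly. Pillutla, Laguel, Malick and Harchaoui [1] therefore minimize the superquantile of the client losses, which is the mean of their worst $\theta$-fraction. This objective ranges from the usual average at $\theta=1$ to the worst-client loss [2] at $\theta=1/n$.

The superquantile is nonsmooth, and this is costly in communication. For nonconvex losses, the guarantee in [1] is $O(\epsilon^{-4})$ rounds even with full participation, and it does not improve with more local steps. Smoothing gives $\tilde O(\epsilon^{-3})$ [3, 4], the best published bound we know that is not polynomial in the number of clients or the dimension. The average loss needs only $O(\epsilon^{-2})$ rounds, and fewer when the clients are similar.

A federated protocol has two resources beyond those of a deterministic gradient method: randomness and local computation. This paper asks how much of the cost of tail performance they can remove.

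### 1.1 Contributions

The table shows the dependence on $\epsilon$ for randomized protocols with local steps. Its last two columns are proved here.

| Hessians | Average loss | Fixed $\theta<1$ | Worst client |
|---|---|---|---|
| Arbitrary | $O(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-7/3})$ | $\Omega(\epsilon^{-7/3})$ and $\tilde O(\epsilon^{-22/9})$ |
| Shared | 2 rounds | $\tilde\Theta(\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-2})$ |

**A Randomized Protocol.** The set of tail clients may change completely after each step. A random sketch of the gradients preconditions all possible tails at once. We reuse one sketch over many steps and repair it as the gradients drift (Theorem 1). For the worst client, this beats every deterministic first-order protocol by a polynomial factor (Proposition 4).

**A Lower Bound with Unlimited Local Computation.** Theorem 2 covers randomized servers, arbitrary aggregation weights and any number of local steps. At each fixed threshold it matches Theorem 1 in all parameters, up to logarithms. The proof builds a nonconvex chain whose links open only near a hidden null space.

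For the worst client with arbitrary Hessians, our bounds still differ by a factor $\epsilon^{-1/9}$.

### 1.2 Outline

Section 2 reviews earlier work and Section 3 defines the model. Section 4 gives the protocol, Section 5 states the results, and Section 6 discusses their scope. The appendix contains complete proofs.

**Notation.** Unmarked norms are Euclidean or operator norms. $P_U$ is the orthogonal projection onto $U$, and $\mathrm{KL}$ is the Kullback–Leibler divergence. The symbol $\tilde O$ hides logarithms of $n$ and of the ratios $K,\Gamma$ defined below.

## 2 Related Work

If the server sees every client's gradient, risk aversion costs no extra rounds. This is shown in [6] for convex losses and follows from the prox-linear method [3] for nonconvex ones. Stochastic federated methods for tail objectives appear in [7, 8]. For general smooth nonconvex–concave problems, $\epsilon^{-3}$ is the optimal deterministic rate [5]. For the average loss, local steps save rounds under Hessian similarity [9]. Our model of local computation is a span model in the spirit of [10].

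The closest work concerns a single bilinear game. Karmarkar, O'Carroll and Sidford [11] solve such a game with $\tilde O(\epsilon^{-2/3})$ matrix–vector products. This is optimal for deterministic [12] and randomized [13] algorithms, so randomness gives no polynomial gain there. Paying that rate at each nonconvex step would cost $\epsilon^{-8/3}$.

Our protocol takes from [11] the idea of correcting a model of the matrix along directions where it errs. It also uses sketched preconditioning [14], lazy refreshes [15], second-order corrections to exponential weights [16], randomly shifted rounding [17] and Bregman gradient steps [18].

Our lower bound uses the hidden chains and soft projection of Carmon et al. [19]. Conditioning a random matrix on adaptive queries is an established technique [13, 20, 21], applied to Wishart null spaces in [22]. Those works treat one linear problem. We need many consecutive problems to stay hard although they share one matrix and the clients can search locally.

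## 3 Problem Setup

### 3.1 The Superquantile Objective

Client $i\in[n]$ has a loss $F_i:\mathbb R^d\to\mathbb R$. Write $F=(F_1,\dots,F_n)$, let $J(w)\in\mathbb R^{n\times d}$ be its Jacobian, and let $\bar F$ be the average loss. For $\theta\in[1/n,1]$, define

$$\mathcal P_\theta=\Big\{\pi:0\le\pi_i\le\tfrac1{\theta n},\ \textstyle\sum_i\pi_i=1\Big\},\qquad \mathbb S_\theta(a)=\max_{\pi\in\mathcal P_\theta}\pi^\top a,\qquad F_\theta=\mathbb S_\theta\circ F .$$

**Assumptions.**

- (A1) Each $F_i$ is $G$-Lipschitz and $L$-smooth.
- (A2) Each $F_i-\bar F$ is $\delta$-smooth, with $0\le\delta\le2L$.
- (A3) $F_\theta(0)-\inf F_\theta\le\Delta$.

The value $\delta=2L$ imposes no restriction, and $\delta=0$ is the case of a shared Hessian. We use the ratios

$$K=L\Delta/\epsilon^2,\qquad \Gamma=G/\epsilon,\qquad \zeta=\delta/L .$$

As in [1], a point $w$ is *$\epsilon$-stationary* if $\|\nabla\Phi(w)\|\le\epsilon$, where $\Phi(w)=\min_z\{F_\theta(z)+L\|z-w\|^2\}$. The minimizer $\hat w$ satisfies $\nabla\Phi(w)=2L(w-\hat w)\in\partial F_\theta(\hat w)$ [3]. The subgradients at $w$ are the vectors $J(w)^\top\pi$ with $\pi$ attaining $\mathbb S_\theta(F(w))$ [25, Thm. 10.6].

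### 3.2 Protocols

A round of a *local protocol* has three steps.

- (a) The server broadcasts two vectors, which form each client's initial *list*.
- (b) Each client takes up to $\tau$ local steps. A step evaluates $F_i$ and $\nabla F_i$ at a linear combination of the list, and appends the gradient to the list. The server sees all loss values and all inner products within each list.
- (c) Each client submits a linear combination of its list. The server receives the sum, and the lists are erased.

The server chooses all broadcasts, all coefficients and the output by arbitrary measurable randomized rules. The integer $\tau$ is arbitrary. This model contains FedAvg and the algorithms of [1] with exact local gradients.

A *first-order protocol* is the special case in which the server broadcasts $w$ and $v$, sees $F(w)$ and $J(w)v$, and then receives one weighted gradient $J(w)^\top\pi$. These are the basic operations counted in [3].

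If $\theta=1$ and $\delta=0$, two local rounds suffice. The server collects $\nabla\bar F(0)$ and broadcasts it. One client then runs gradient descent on $\bar F$, using $\nabla\bar F(w)=\nabla F_1(w)-\nabla F_1(0)+\nabla\bar F(0)$.

## 4 Handling a Changing Tail with Lazy Sketches

Rescale so that $L=1$ and $\epsilon=7$. Then $G=7\Gamma$, $\Delta=49K$ and $\delta=\zeta$. The protocol has parameters $N\ge1$ and $\rho\in(0,G]$. Put $\eta=1/N$ and $H=1+\log(1/\theta)$.

### 4.1 The Outer Loop

At the current point $w$, write $f=F(w)$ and $J=J(w)$. The server approximately minimizes

$$P(x)=\max_{\pi\in\mathcal P_\theta}\mathcal L(x,\pi),\qquad \mathcal L(x,\pi)=\pi^\top(f+Jx)+\tfrac12\|x\|^2 .$$

It maintains a model $M$ of $J$, with residual $R=J-M$. The model is the Jacobian at an earlier point $w_0$ plus an explicitly known matrix. A product with $M$ or $M^\top$ therefore costs one round at $w_0$.

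> **Algorithm 1.** Start from $w=0$.
> 1. Begin an epoch. Set $w_0=w$ and $M=J(w_0)$. Draw $S\in\mathbb R^{q\times d}$ with independent $N(0,1/q)$ entries, and collect $J(w_0)S^\top$ in $q$ rounds.
> 2. Run Algorithm 2, which updates $M$ and returns $\bar x$. If $\|\bar x\|\le1$, output $w$.
> 3. Add $\nabla\bar F(w+\bar x)-\nabla\bar F(w)$ to every row of $M$. Move to $w\leftarrow w+\bar x$.
> 4. If $\zeta$ times the path length since $w_0$ exceeds $\rho$, go to step 1. Otherwise go to step 2.

### 4.2 The Inner Loop

Define $\mathrm{Mir}(\pi,g)=\arg\max_{p\in\mathcal P_\theta}\{\langle g,p\rangle-\mathrm{KL}(p\|\pi)\}$.

> **Algorithm 2.** Start from $x=0$ and uniform $\pi$. Repeat until $\sum\lambda\eta\ge32H$, where the sum runs over iterations.
> 1. Find a trial point $(x',\pi')=(x+d_x,\pi+d_\pi)$ such that, for some $\xi$ with $\|\xi\|_\infty\le\eta/64$,
> $$d_x=-\eta(x'+J^\top\pi+M^\top d_\pi),\qquad \pi'=\mathrm{Mir}\big(\pi,\eta(f+Jx+Md_x)+\xi\big).\tag{1}$$
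> 2. Set $U=\mathrm{span}\{d_x,R^\top d_\pi\}$ and $c_i=\|P_UR_i\|^2$, where $R_i$ is row $i$. Set $m=\frac12\|d_x\|^2+\mathrm{KL}(\pi'\|\pi)$.
> 3. Choose $\lambda$ and $\beta$ by Rule A or Rule B. Replace $(x,\pi)$ by
> $$x^+=x-\lambda\eta(x'+J^\top\pi'),\qquad \pi^+=\mathrm{Mir}\big(\pi,\lambda\eta(f+Jx')-\beta c\big).$$
> 4. Update $M\leftarrow M+RP_U$.
>
> Return $\bar x=\sum\lambda x'/\sum\lambda$.

One rule is used throughout a run.

- **Rule A.** Take $\beta=0$. With $\bar c=\sum_ic_i/(\theta n)$, take $\lambda=1/2$ if $\eta^2\bar c\le1/2$, and $\lambda=0$ otherwise.
- **Rule B.** Take $\beta=1/(16\rho^2)$ and $\lambda=\min\{1/2,\ 1/(256\eta^2\rho^2m)\}$.

The sketch is used only to solve (1), as described in Appendix A.3.

## 5 Theoretical Analysis

### 5.1 Convergence Analysis

**Theorem 1.** *Assume (A1)–(A3) and $K,\Gamma\ge1$. For every $\theta\in[1/n,1]$, Algorithm 1 with suitable parameters is a first-order protocol that outputs an $\epsilon$-stationary point with probability at least $0.9$. Its number of rounds is*

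$$\tilde O\left(K\left[1+\Big(\frac{\Gamma^2}{K}\Big)^{1/3}+\min\Big\{\frac{(\zeta\Gamma)^{1/3}}{\theta^{1/6}},\ (\zeta\Gamma^2)^{2/9}\Big\}\right]\right).$$

*Proof Sketch.* There are $O(K)$ moves, each using $\tilde O(N)$ iterations with $\lambda=1/2$. The remaining iterations are caused by drift, and number $\tilde O(K\min\{\rho\zeta/\theta,\rho^2\}/N^2)$. A sketch with $\tilde O(\Gamma^2/N^2)$ rows solves (1) in logarithmically many rounds, whatever $\pi$ is. It is refreshed $O(1+K\zeta/\rho)$ times. Random rounding keeps the iterates from adapting to it. Balancing $N$ and $\rho$ gives the bound. See Appendix A. ∎

### 5.2 Lower Bounds

**Theorem 2.** *For each $\theta_0<1$ there are $c,C>0$ with the following property. Suppose $1/n\le\theta\le\theta_0$, $\Gamma\ge C$, $C\log\Gamma\le K\le\Gamma^2$, $n\ge C\Gamma^2$ and $d\ge C\Gamma^8$. Consider any randomized local protocol with at most*

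$$cK\left[\Big(\frac{\Gamma^2}{K}\Big)^{1/3}+(\zeta\Gamma)^{1/3}\right]$$

*rounds. Then, for some losses satisfying (A1)–(A3), its output is $\epsilon$-stationary with probability at most $0.1$.*

*Proof Sketch.* The superquantile acts as an exact penalty for a hidden subspace. Each link of a chain supplies a hint, and the next link becomes visible only near the projection of that hint onto the subspace. A round increases the squared overlap with this projection by only $O(1/N)$, even with local steps. One subspace supports about $s$ links and requires gradients of norm $\sqrt{sN^3}$. Assumption (A2) allows a fresh subspace every $\Gamma/\zeta$ links, so we take $s\asymp\min\{K,\Gamma/\zeta\}$. See Appendix B. ∎

**Corollary 3.** *In the range of Theorem 2, for each fixed $\theta\in(0,1)$, the round complexity of randomized local protocols is*

$$\tilde\Theta\left(\frac{(L\Delta G)^{2/3}}{\epsilon^2}+\frac{\Delta\,(L^2G\delta)^{1/3}}{\epsilon^{7/3}}\right).$$

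*If $\delta=0$ or $K\le\Gamma^{2/3}$, the same formula holds uniformly over $\theta\in[1/n,\theta_0]$.*

*Proof.* Compare Theorems 1 and 2. In the last two cases, $(\zeta\Gamma^2)^{2/9}=O((\Gamma^2/K)^{1/3})$. ∎

**Remark (About the Rate).** The upper bound uses no local training. In the cases of Corollary 3, local steps therefore save at most logarithmic factors. The condition $K\le\Gamma^2$ means $L\Delta\le G^2$. For larger $\Delta$, the lower bound still holds with $\Delta$ replaced by $G^2/L$, so the exponents of $\epsilon$ are unchanged.

The next statement shows that the randomness in Theorem 1 is necessary. It combines our chain with a resisting oracle in the style of [12].

**Proposition 4.** *Let $\theta=1/n$, $C\le K\le\Gamma^2$ and $n,d\ge C\Gamma^8$, for a large constant $C$. Deterministic first-order protocols need $\Omega(K\Gamma^{2/3})$ rounds, even if $\delta=0$.*

## 6 Discussion

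**What the Server Sees.** Every aggregate in Algorithm 1 can be formed with weights in $\mathcal P_\theta$. The server also sees two scalars per client per round, and these accumulate into a sketch of each gradient. We make no claim of differential privacy.

**Scope.** The upper bound assumes full participation and exact gradients, and does not charge for server computation. The lower bound permits client sampling, but relies on stateless clients and on the span restriction of Section 3.2. Neither theorem assumes bounded losses, which [1] does, and the hard losses are unbounded.

**The Remaining Gap.** For $\theta=1/n$ and $\delta\asymp L$, the randomized exponent lies in $[21/9,\,22/9]$. We have not determined it.

## 7 Conclusion

Reusable random sketches give a polynomial saving in communication for worst-client training. At a fixed tail threshold, or with a shared Hessian, the resulting rates are optimal even against unlimited local computation.

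# Appendix

Appendix A proves Theorem 1. Appendix B proves Theorem 2 and Proposition 4. Auxiliary notation is local to each. Besides Gaussian and spherical concentration, we use the following facts.

- **(F1)** [23] Let $S$ have $q$ rows of independent $N(0,1/q)$ entries. Let $T$ be a symmetric set with radius $r$ and Gaussian width $\omega$. With probability at least $1-2e^{-u^2}$, we have $\sup_{z\in T}\big|\|Sz\|-\|z\|\big|\le C(\omega+ur)/\sqrt q$.
- **(F2)** [24, §10] Let $W$ be a standard Gaussian $p\times(p+s)$ matrix with $p\ge s\ge4$. With probability $1-O(e^{-s})$, we have $\|W^\dagger\|\le C\sqrt{p}/s$ and $\|W^\dagger\|_F\le C\sqrt{p/s}$.
- **(F3)** [24, §10] Let $A$ be fixed and $W$ standard Gaussian with $b$ columns. With probability at least $1-e^{-u^2/2}$, we have $\|AW\|\le\|A\|_F+(\sqrt b+u)\|A\|$.

## A Convergence Analysis

A model update replaces $R$ by $R(I-P_U)$, so it lowers $\|R_i\|^2$ by exactly $c_i$. By (A2), a move changes $R_i$ by at most $\zeta\|\bar x\|$. Hence $\|R_i\|\le\rho$ and $\|M_i\|\le2G$ whenever Algorithm 2 runs.

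### A.1 The Inner Loop

Let $(x^\star,\pi^\star)$ be a saddle point of $\mathcal L$.

**Lemma 5.** *Under either rule, $\sum\lambda m=O(\|x^\star\|^2+H)$ throughout a call to Algorithm 2. Its output satisfies $P(\bar x)-P(x^\star)\le(\|x^\star\|^2+4)/64$.*

*Proof.* For $\hat p=\mathrm{Mir}(\pi,g)$ and $p\in\mathcal P_\theta$, optimality gives

$$\langle g,p-\hat p\rangle\le \mathrm{KL}(p\|\pi)-\mathrm{KL}(p\|\hat p)-\mathrm{KL}(\hat p\|\pi).\tag{2}$$

**One iteration.** Put $g_x=x'+J^\top\pi'$, $g_\pi=f+Jx'$ and $D(p)=\mathrm{KL}(p\|\pi)$. By (1), $\eta g_x=-d_x+\eta R^\top d_\pi$. Expanding $\|x^+-x^\star\|^2$ and using $\lambda\le1/2$, we get

$$\lambda\eta\langle g_x,x'-x^\star\rangle\le\tfrac12\|x-x^\star\|^2-\tfrac12\|x^+-x^\star\|^2-\tfrac\lambda2\|d_x\|^2+\lambda\eta\, d_\pi^\top Rd_x+\lambda^2\eta^2\|R^\top d_\pi\|^2 .$$

Applying (2) to $\pi^+$ and then to $\pi'$ gives

$$\lambda\eta\langle g_\pi,p-\pi^+\rangle\le D(p)-\mathrm{KL}(p\|\pi^+)-D(\pi^+)+\beta\langle c,p-\pi^+\rangle,$$

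$$\lambda\eta\langle g_\pi,\pi^+-\pi'\rangle\le\lambda D(\pi^+)-\lambda D(\pi')+\lambda\eta\langle Rd_x,\pi^+-\pi-d_\pi\rangle+\lambda\eta/32 .$$

Add the three inequalities. The terms $d_\pi^\top Rd_x$ cancel. Let $V=\frac12\|x-x^\star\|^2+\mathrm{KL}(p\|\pi)$, and let $V^+$ be its next value. By convexity,

$$\lambda\eta\,[\mathcal L(x',p)-\mathcal L(x^\star,\pi')]\le V-V^++\beta\langle c,p\rangle-\lambda m+\lambda\eta/32+\mathcal E,\tag{3}$$

where

$$\mathcal E=\lambda^2\eta^2\|R^\top d_\pi\|^2+\lambda\eta\langle Rd_x,\pi^+-\pi\rangle-\beta\langle c,\pi^+\rangle-\tfrac12D(\pi^+).$$

**Bounding the error.** We show that $\mathcal E\le\lambda m/2$. Let $Y(p)=\sum_i|p_i-\pi_i|\sqrt{c_i}$. Since $R^\top d_\pi$ and $d_x$ lie in $U$,

$$\|R^\top d_\pi\|\le Y(\pi'),\qquad\langle Rd_x,\pi^+-\pi\rangle\le\|d_x\|\,Y(\pi^+).$$

Taylor's theorem gives $D(p)\ge\sum_i(p_i-\pi_i)^2/(2\max\{p_i,\pi_i\})$. By Cauchy–Schwarz,

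$$Y(p)^2\le2D(p)\sum_i\max\{p_i,\pi_i\}\,c_i.\tag{4}$$

Under Rule A, (4) gives $Y(p)^2\le2\bar cD(p)$. Maximizing over the value of $D(\pi^+)$ yields $\mathcal E\le2\lambda^2\eta^2\bar c\,m\le\lambda m/2$.

Under Rule B, put $h=\langle c,\pi\rangle$. Since $c_i\le\rho^2$, (4) gives $Y^2\le2D(h+\rho Y)$, and so $Y\le\sqrt{2Dh}+2\rho D$. The choice of $\lambda$ implies

$$\lambda^2\eta^2Y(\pi')^2\le\lambda^2\eta^2(4mh+8\rho^2m^2)\le\frac h{128\rho^2}+\frac{\lambda m}{32}.$$

It also implies $a:=\lambda\eta\|d_x\|+\beta\rho\le1/(8\rho)$. Moreover $\langle c,\pi^+\rangle\ge h-\rho Y(\pi^+)$. The last three terms of $\mathcal E$ therefore total at most

$$aY(\pi^+)-\tfrac12D(\pi^+)-\beta h\le a\sqrt{2hD(\pi^+)}-\tfrac14D(\pi^+)-\beta h\le(2a^2-\beta)h\le-\frac h{32\rho^2}.$$

This proves $\mathcal E\le\lambda m/2$.

**Telescoping.** Within one call, the values $c_i$ sum to at most $\rho^2$ for each $i$. Initially $\mathrm{KL}(p\|\pi)\le\log(1/\theta)$. With $W=\sum\lambda\eta$, summing (3) gives

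$$\sum\lambda\eta\,[\mathcal L(x',p)-\mathcal L(x^\star,\pi')]+\tfrac12\sum\lambda m\le\tfrac12\|x^\star\|^2+H+W/32 .$$

For $p=\pi^\star$ every bracket is nonnegative, and $W\le33H$. This gives the first claim. For the second, divide by $W\ge32H$, use convexity, and maximize over $p$. ∎

### A.2 The Outer Loop

**Lemma 6.** *Algorithm 1 outputs a $7$-stationary point after at most $20\Delta$ moves, of total length at most $20\Delta$. It uses at most $T_1$ inner iterations, where $T_1=O(KHN+K\rho\zeta/(\theta N^2))$ under Rule A and $T_1=O(KHN+KH\rho^2/N^2)$ under Rule B.*

*Proof.* Let $\Psi(x)=F_\theta(w+x)+\|x\|^2$, with minimizer $z$. Smoothness gives $F_\theta(w+x)\le P(x)\le\Psi(x)$. Both $P$ and $\Psi$ are $1$-strongly convex, so

$$P(x^\star)+\|x^\star\|^2\ge\Psi(x^\star)\ge\Psi(z)+\tfrac12\|x^\star-z\|^2\ge P(x^\star)+\|x^\star-z\|^2 .$$

Thus $\|\nabla\Phi(w)\|=2\|z\|\le4\|x^\star\|$. Lemma 5 and strong convexity give $\|\bar x-x^\star\|\le(\|x^\star\|+2)/5$.

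If $\|\bar x\|\le1$, then $\|x^\star\|\le7/4$, and the output is correct. Otherwise $\|x^\star\|\ge1/2$, which gives $\|\bar x\|\le4\|x^\star\|^2$ and

$$F_\theta(w+\bar x)\le P(0)-\tfrac12\|x^\star\|^2+\tfrac{\|x^\star\|^2+4}{64}\le F_\theta(w)-\tfrac15\|x^\star\|^2 .$$

Hence $\sum\|x^\star\|^2\le5\Delta$ over all moves. This bounds their number and their length.

Each call has $O(HN)$ iterations with $\lambda=1/2$. Under Rule B, every other iteration has $\lambda m=N^2/(256\rho^2)$, and Lemma 5 bounds their number. Under Rule A, every other iteration lowers $\frac1n\sum_i\|R_i\|^2$ by more than $\theta N^2/2$. This quantity starts each epoch at zero, and a move within an epoch raises it by at most $2\rho\zeta\|\bar x\|$. There are therefore at most $80\rho\zeta\Delta/(\theta N^2)$ such iterations. ∎

### A.3 Computing the Trial Points

Let $\eta'=\eta/(1+\eta)$, $A=\sqrt{\eta\eta'}\,M$ and $\ell=\eta(f+Jx)-\eta\eta'M(x+R^\top\pi)$. System (1) is equivalent to

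$$d_x=-\eta'(x+R^\top\pi+M^\top\pi'),\qquad \pi'=\mathrm{Mir}(\pi,\ell-AA^\top\pi'+\xi).$$

For $\xi=0$, its solution $\hat\pi$ minimizes $\phi(p)=\frac12\|A^\top p\|^2+\mathrm{KL}(p\|\pi)-\langle\ell,p\rangle$ over $\mathcal P_\theta$. Put $\hat y=AA^\top\hat\pi$.

**An ideal run.** Let $\sigma=\eta/(64(1+4G^2))$. In each iteration, draw a fresh uniform shift of the grid $\sigma\mathbb Z$. Round each coordinate of $\hat y$ down to this grid, obtaining $\tilde y$, and set $\pi'=\mathrm{Mir}(\pi,\ell-\tilde y)$.

By Pinsker's inequality, $\mathrm{Mir}(\pi,\cdot)$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. So $\|\pi'-\hat\pi\|_1\le\sigma$, and $\xi=AA^\top\pi'-\tilde y$ satisfies $\|\xi\|_\infty\le(4G^2+1)\sigma=\eta/64$. Lemma 6 therefore applies to this ideal run.

The ideal run never uses the sketches, so it is independent of them. Apply (F1) to $\mathrm{conv}\{\pm M_i\}$ for each of its at most $T_1$ models. This set has radius at most $2G$ and width at most $2G\sqrt{2\log(2n)}$. Take $q=\lceil CG^2N^{-2}\log(nT_1)\rceil$. With probability at least $0.95$, every iteration satisfies

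$$\big|\|SA^\top v\|-\|A^\top v\|\big|\le\|v\|_1\quad\text{for all }v\in\mathbb R^n.\tag{5}$$

**The real run.** The server knows $SA^\top$, since $M-J(w_0)$ is explicit. Let $h(p)=\frac12\|SA^\top p\|^2+\sum_ip_i\log p_i$, and write $D_h,D_\phi$ for Bregman divergences. Starting from the uniform vector $p_0$, iterate

$$p_{j+1}=\arg\min_{p\in\mathcal P_\theta}\{\langle\nabla\phi(p_j),p\rangle+3D_h(p,p_j)\}.$$

Each step costs two rounds. By (5) and Pinsker's inequality, $D_h/3\le D_\phi\le3D_h$. The three-point inequality then gives

$$\phi(\hat\pi)\le\phi(p_{j+1})\le\phi(\hat\pi)-D_\phi(\hat\pi,p_j)+3D_h(\hat\pi,p_j)-3D_h(\hat\pi,p_{j+1}).$$

So $D_h(\hat\pi,p_j)$ contracts by a factor $8/9$ per step, from an initial value $O(G^2+H)$. After $O(\log(nGT_1))$ steps, $y=AA^\top p_j$ satisfies $\|y-\hat y\|_\infty\le\sigma/(20nT_1)$. The real run rounds $y$ in place of $\hat y$, and aborts if it exceeds the bounds of Lemma 6.

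Couple the two runs through their shifts. While they agree, the next shift is independent of $y$ and $\hat y$. Vectors this close are rounded differently with probability at most $1/(20T_1)$. Hence the runs coincide with probability at least $0.9$.

### A.4 Proof of Theorem 1

There are at most $1+20\Delta\min\{1,\zeta/\rho\}$ epochs. With the better rule, the total number of rounds is

$$\tilde O\Big(KN+\frac K{N^2}\min\Big\{\frac{\rho\zeta}\theta,\rho^2\Big\}+\Big(1+\frac{K\zeta}\rho\Big)\frac{\Gamma^2}{N^2}\Big).$$

For Rule A, take $\rho=\Gamma\sqrt\theta$ and $N^3=1+\Gamma^2/K+\zeta\Gamma/\sqrt\theta$. This also covers $\zeta=0$. For Rule B and $\zeta>0$, take $\rho=(\zeta\Gamma^2)^{1/3}$ and $N^3=1+\Gamma^2/K+\rho^2$. In both cases the total is $\tilde O(KN)$. ∎

## B Lower Bound Analysis

### B.1 A Chain of Locks

Fix $B\ge2$, $g>0$ and integers $b\ge B$, $E\ge1$, such that $E=1$ or $g\le b$. There are $\bar K=bE$ locks, and lock $k$ belongs to *phase* $e(k)=\lceil k/b\rceil$. A *lock system* in a Euclidean space $X$ consists of hints $h_k$, targets $u_k$, keys $y_k$ and client rows $a_{i,e}$ with these properties.

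- **(L1)** The matrix $[h_1,\dots,h_{\bar K}]$ has norm at most $B$. Also $\|y_k-u_k\|\le0.01$, and distinct keys are at distance at least $1$.
- **(L2)** For each $i$, the rows $a_{i,1},\dots,a_{i,E}$ are orthogonal and have norm at most $g$. Clients with nonzero rows come in pairs with opposite rows.
- **(L3)** With $\mathrm{pen}_e(x)=\mathbb S_\theta\big((\langle a_{i,e},x\rangle)_i\big)$, the target $u_k$ minimizes $\frac12\|x\|^2-\langle h_k,x\rangle+\mathrm{pen}_{e(k)}(x)$.

**Building blocks.**

- $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- $\mathrm{sq}(v)=\varrho(\|v\|)v/\|v\|$, where $\varrho$ is smooth, $0\le\varrho'\le1$, $\varrho(t)=t$ on $[0,2]$, and $\varrho$ is constant on $[3,\infty)$. This map is $1$-Lipschitz and bounded by $3$. Its second derivative is bounded independently of the dimension. Put $\mathrm{sq}_t(v)=t\,\mathrm{sq}(v/t)$.
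- $\mathrm{hub}$ is the Huber function, with $\mathrm{hub}(0)=0$ and gradient $\min\{1,2B/\|x\|\}\,x$.
- $\beta_k(x)=\chi(2-8\|x-y_k\|)$. These bumps have disjoint supports.
- Let $\ell_k=b+3$ if $b$ divides $k$, and $\ell_k=3$ otherwise. The function $\psi_k$ has $\psi_k(0)=0$, $0\le\psi_k'\le1$ and $\psi_k''=O(1)$. Its derivative is $1$ on $(-\infty,-2]\cup[2,\ell_k]$ and $0$ on $[-1,1]\cup[\ell_k+1,\infty)$.

**The losses.** For $z\in\mathbb R^{\bar K}$, the coordinate $z_k$ records whether lock $k$ has been opened. Set $z_0=3$, $z_{\bar K+1}=0$ and $\alpha_k=\chi(z_{k-1}-2)-\chi(z_k-2)$. The common part of the losses is

$$f(z,x)=\mathrm{hub}(x)-\sum_k\alpha_k\,\mathrm{sq}_{B^2}(\langle h_k,x\rangle)-\lambda\sum_k\big[\beta_k(x)+\chi(z_{k+1}-1)\big]\big(3+\mathrm{sq}(z_k)\big)-\Lambda\sum_k\psi_k(z_k).$$

If $E=1$, the individual part is $D_i=\langle a_{i,1},x\rangle$. Otherwise put $\tau_0=1$, $\tau_e=\chi((z_{eb}-3)/b)$ and $\gamma_e=\tau_{e-1}-\tau_e$, and let

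$$D_i(z,x)=\sum_e\mathrm{sq}(\gamma)_e\,\langle a_{i,e},\mathrm{sq}_b(x)\rangle .$$

Let $Z$ have orthonormal columns $Z_1,\dots,Z_{\bar K}$. Put $\bar G=g+\sqrt{\bar K}$ and $r=C_2\bar G^3$. For $w=(v,x)$, set $z=Z^\top\mathrm{sq}_r(v)$ and

$$F_i(w)=f(z,x)+D_i(z,x)+C_1\bar G\sqrt{r^2+\|v\|^2}.$$

Choose $\lambda$ small and put $\epsilon_0=\lambda/4$. Then choose $\Lambda$, $C_1$, $C_2$ large, in that order. All constants depend only on $B$.

**Lemma 7.**

*(a) Each $F_i$ is $O(\bar G)$-Lipschitz and $L_0$-smooth, with $1\le L_0=O(1)$. Each $F_i-\bar F$ is $O(g/b)$-smooth, and is linear if $E=1$. Also $F_\theta(0)-\inf F_\theta=O(\bar K)$.*

*(b) With $L=L_0$, every $\epsilon_0$-stationary point has $z_{\bar K}\ge1$.*

*(c) Let $F_i^{(k)}$ be obtained by setting $z_j=0$ and $\beta_j=0$ for all $j\ge k$. Then $F_i=F_i^{(k)}$ on the open set*

$$\mathcal U_k=\{w:\ |z_j|<1\text{ and }\|x-y_j\|>1/4\text{ for all }j\ge k\}.$$

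*The function $F_i^{(k)}$ involves only $Z_{<k}$, $y_{<k}$, $h_{\le k}$ and $a_{i,\le e(k)}$. Its gradient lies in the span of these vectors, $(v,0)$ and $(0,x)$.*

*Proof.* (a) Apart from the Huber function and the disjoint bumps, $f$ is a sum of terms with bounded first and second derivatives in the variables $z_k$ and $\langle h_k,x\rangle$. Each term has $O(1)$ variables, and each variable occurs in $O(1)$ terms. By (L1), $f$ is $O(\sqrt{\bar K})$-Lipschitz and $O(1)$-smooth.

For $E>1$, (L2) shows that $D_i$ is $gb$ times a function of $(z/b,x/b)$ with bounded first and second derivatives. It is thus $O(g)$-Lipschitz and $O(g/b)$-smooth, and $|\partial_{z_k}D_i|=O(\|x\|)$. Composition with $\mathrm{sq}_r$ preserves the Lipschitz and smoothness bounds, because $r\ge\max\{b,\bar G\}$.

The $D_i$ have mean zero, so $F_i-\bar F=D_i$ and $\mathbb S_\theta(D)\ge0$, with equality at the origin. Finally $f(0,0)\le0$, and $f\ge-O(\bar K)$ because $\sum_k\ell_k=4\bar K$.

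(b) The proximal point lies within distance $1$, and $z$ is $1$-Lipschitz in $w$. It therefore suffices to rule out a point with $z_{\bar K}<2$ that has a subgradient $\sum_i\pi_i\nabla F_i$ of norm at most $\epsilon_0$. Put $\mathcal G=f+\sum_i\pi_iD_i$.

If $\|v\|\ge r$, the gradient of the last term of $F_i$ dominates all others. So $\|v\|<r$, and $z=Z^\top v$ locally. When $z_k\le b+3$, that term contributes at most $C_1\bar G(b+3)/r\le\epsilon_0$ along $Z_k$. Hence

$$\|\nabla_x\mathcal G\|\le\epsilon_0,\qquad\partial_{z_k}\mathcal G\ge-\lambda/2\quad\text{whenever }z_k\le b+3.\tag{6}$$

The last two terms of $f$, with their signs, are nonincreasing in every $z_k$. The hint term affects $\partial_{z_k}\mathcal G$ only for $z_k\in(2,3)$, and by $O(B^2)$. The $D_i$ affect it only for $z_k\in(3,\ell_k)$.

**The open locks form a prefix.** Since $\Lambda$ is large, (6) excludes $z_k\le-2$ and $z_k\in[2,3]$. If $|z_k|<2$ and $z_{k+1}>3$, then $\partial_{z_k}\mathcal G\le-\lambda$, which is also excluded. So for some $k$ we have $z_j>3$ for $j<k$ and $|z_j|<2$ for $j\ge k$. Thus $\alpha_k=1$ and all other $\alpha_j$ vanish.

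**The vector $x$ is bounded.** Since $\mathrm{sq}_b$ is radial, $\sum_i\pi_i\langle\nabla_xD_i,x\rangle$ is a nonnegative multiple of $\mathbb S_\theta(D)\ge0$. Pairing $\nabla_x\mathcal G$ with $x$ gives $\min\{\|x\|,2B\}\le B+O(\lambda)$. So $\|x\|\le B+1$.

**One phase is active.** Now $|\partial_{z_j}D_i|=O(B)$, so (6) also excludes $z_j\in[3,\ell_j]$. Therefore $D_i=\langle a_{i,e(k)},\cdot\rangle$ near $x$.

**Lock $k$ opens.** Apart from the bumps and a constant, the objective near $x$ is the $1$-strongly convex function in (L3). That function thus has a subgradient of norm $O(\lambda)\le0.1$ at $x$. So $\|x-y_k\|\le0.11$ and $\beta_k(x)=1$. This gives $\partial_{z_k}\mathcal G\le-\lambda$, contradicting (6).

(c) On $\mathcal U_k$, the quantities $\beta_j$, $\chi(z_j-1)$, $\chi(z_j-2)$ and $\psi_j(z_j)$ vanish for $j\ge k$. So does $\tau_e$ for $e\ge e(k)$. The claims follow, since the Jacobian of $\mathrm{sq}$ at $v$ maps any $u$ into $\mathrm{span}\{u,v\}$. ∎

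**Rescaling.** Replace $F_i$ by $(Lt^2/L_0)F_i(w/t)$, where $t=L_0\epsilon/(L\epsilon_0)$. Then $\epsilon_0$-stationary points correspond to $\epsilon$-stationary points. By Lemma 7(a), assumptions (A1)–(A3) hold provided that, for a small constant $c_0$,

$$\bar G\le c_0\Gamma,\qquad\bar K\le c_0K,\qquad\text{and either }E=1\text{ or }g/b\le c_0\zeta.\tag{7}$$

### B.2 Random Null Spaces

Let $s,N$ be large integers, and put $p=sN$. Let $\Pi:\mathbb R^{2p+s}\to\mathbb R^p$ select the first $p$ coordinates, and let $V=\ker\Pi$. For a Haar orthogonal matrix $O$, put $\mathcal N=V\cap O^\top V$. Almost surely $\dim\mathcal N=s$.

Consider adaptive queries $u\mapsto Ou$ and $u\mapsto O^\top u$, chosen with side information independent of $O$. Let $Q$ be the span of the inputs of the first kind and the outputs of the second kind.

**Lemma 8.** *There is an absolute constant $C_0\ge1$ such that each of the first $p/2$ queries has the following property, except with probability $O(e^{-s})$. If it enlarges $Q$ by a unit vector $q\perp Q$, then $\|P_{\mathcal N}q\|^2\le C_0/N$.*

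*Proof.* Condition on the past. By induction on the queries, $O$ is uniform among orthogonal matrices with the observed restriction to $Q$.

For a query of the first kind, $q$ is now fixed. Define

$$\mathcal N_+=(V+\mathbb Rq)\cap O^\top V,\qquad Y=(V\cap Q^\perp)+\mathbb Rq .$$

Then $\mathcal N\subseteq\mathcal N_+$, $\dim\mathcal N_+\le s+1$ and $\dim Y\ge p/2$.

Let $U$ be a rotation of $Y$, extended by the identity on $Y^\perp$. It fixes $Q$ pointwise and preserves $V+\mathbb Rq$. So $OU$ has the same conditional law as $O$, and replacing $O$ by $OU$ turns $\mathcal N_+$ into $U^\top\mathcal N_+$.

Therefore $\|P_{\mathcal N_+}q\|$ has the law of $\|P_{\mathcal N_+}q'\|$, where $q'$ is an independent uniform unit vector in $Y$. By spherical concentration, its square is $O(s/p)$ with the stated probability.

For a query of the second kind, $Oq$ is the normalized component of the input orthogonal to $OQ$, so it is fixed. Apply the same argument to $O^\top$, the vector $Oq$ and the subspace $O\mathcal N=V\cap OV$. ∎

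We now construct a lock system. Let $X$ be the sum of $E$ copies of $\mathbb R^{2p+s}$, with an independent Haar matrix for each. Everything in phase $e$ lives in block $e$, and we drop this index when it is clear. Constants may depend on $\theta_0$. Each probabilistic estimate below fails with probability $e^{-\Omega(s)}$.

**The spectral gap.** Let $A=\Pi O|_V$, so that $\|A\|\le1$ and $\ker A=\mathcal N$. The matrix $\Pi O$ has the law of $(WW^\top)^{-1/2}W$ for a standard Gaussian $W$. In this representation, $A^\dagger=(W|_V)^\dagger(WW^\top)^{1/2}$. By (F2) and $\|W\|=O(\sqrt p)$,

$$\|A^\dagger\|=O(N),\qquad\|A^\dagger\|_F=O(N\sqrt s).\tag{8}$$

In particular, $\mathrm{dist}(x,\mathcal N)\le O(N)\,(\|\Pi x\|+\|\Pi Ox\|)$.

**Hints and keys.** For odd $t$, define $\varphi_t(\sin^2\phi)=\sin(t\phi)/(t\sin\phi)$. This is a polynomial of degree $(t-1)/2$, with $\varphi_t(0)=1$ and $|\varphi_t(\sigma^2)|\le1/(t\sigma)$ for $\sigma\in(0,1]$. By (8), $\varphi_t(A^\top A)-P_{\mathcal N}$ has operator norm $O(N/t)$ and Frobenius norm $O(N\sqrt s/t)$.

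Put $c_1=1/(30C_0)$ and $T_0=\lfloor c_1N\rfloor$. Choose an odd $t_1\in[c_1N,2c_1N]$, and an odd $t_2=O(N)$ with $t_2/N$ large. Take $b=\lfloor c_2s\rfloor$, with $c_2\le1$ so small that

$$b\,(t_1+t_2+3T_0)\le sN/(16C_0).\tag{9}$$

For independent Gaussian vectors $\xi_k\sim N(0,I_V/s)$, set

$$u_k=P_{\mathcal N}\xi_k,\qquad h_k=\varphi_{t_1}(A^\top A)\xi_k,\qquad y_k=\varphi_{t_2}(A^\top A)\xi_k .$$

Gaussian concentration gives $\|u_k\|\in[0.99,1.01]$ and $\|u_j-u_k\|\ge1.3$ for $j\ne k$. Together with (F3) for $u=\sqrt s$, this proves (L1) for a constant $B$. Computing $h_k$ and adding it to $Q$ takes $t_1$ queries. Doing the same for $y_k$ takes $t_2$.

**Client rows.** There are $n_0=400p$ unit vectors $\omega_j\in\mathbb R^p$ with

$$\frac1{n_0}\sum_j|\langle\omega_j,z\rangle|\ge\frac{\|z\|}{2\sqrt p}\quad\text{for all }z.$$

Indeed, take normalized random sign vectors and $\|z\|=1$. Khintchine's inequality bounds the mean below by $1/\sqrt{2p}$. Symmetrization and contraction bound the expected uniform deviation by $4/\sqrt{n_0}$.

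Use $4n_0$ types of clients, with rows $\pm g\Pi^\top\omega_j$ and $\pm gO^\top\Pi^\top\omega_j$ in each phase. Give each type to $\lfloor n/(4n_0)\rfloor$ clients, and give zero rows to the rest. Then (L2) holds. Every nonzero row has norm exactly $g$, so row norms reveal nothing about $O$.

For a symmetric list of values $v_i$, the weights $(1+(1-\theta)\,\mathrm{sign}\,v_i)/n$ lie in $\mathcal P_\theta$. Therefore

$$\mathrm{pen}_e(x)\ge\frac{(1-\theta_0)\,g}{8\sqrt p}\big(\|\Pi x_e\|+\|\Pi Ox_e\|\big)\ge B\,\mathrm{dist}(x_e,\mathcal N),$$

once we set $g=C_3\sqrt{sN^3}$ with $C_3$ large.

The vector $h_k-u_k$ is orthogonal to $\mathcal N$ and has norm at most $B$. So $\mathrm{pen}_{e(k)}(x)\ge\langle h_k-u_k,x\rangle$, with equality at $u_k$. The function in (L3) is thus at least $\frac12\|x\|^2-\langle u_k,x\rangle$, with equality at its minimizer $u_k$. This proves (L3).

### B.3 Proof of Theorem 2

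**Parameters.** Choose a small constant $c_3$, and then a much smaller $c_4$. Let

$$s=\lceil\min\{c_4K,\ 2\Gamma/\zeta\}\rceil .$$

Take $E=1$ if the first term attains the minimum, and $E=\lfloor2c_4K/s\rfloor$ otherwise. Let $N$ be the largest integer with $g\le c_3\Gamma$.

Since $K\le\Gamma^2$, the integer $N$ exceeds any required constant, and (7) holds. Moreover,

$$\bar K=\Omega(K),\qquad N=\Omega\big((\Gamma^2/K)^{1/3}+(\zeta\Gamma)^{1/3}\big).$$

Taking $C$ large makes $s/\log\Gamma$ large. It also ensures $n\ge4n_0$ and leaves at least $\bar K+r^2s$ dimensions for $v$. Draw $Z$ uniformly and independently.

Consider a protocol with fewer than $\bar KT_0$ rounds, and treat its output as one more broadcast. Divide the rounds into stages of $T_0$ rounds. Define a *simulated run*, in which the clients use $F_i^{(k)}$ during stage $k$.

**Each round costs three queries.** Fix a round in stage $k$, and let $e=e(k)$. Let the broadcasts be $(v^1,x^1)$ and $(v^2,x^2)$. By Lemma 7(c), the list of client $i$ stays in

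$$\mathcal S_i=\mathrm{span}\{v^1,v^2,Z_{<k}\}\oplus\mathrm{span}\{x^1,x^2,h_{\le k},y_{<k},a_{i,\le e}\},$$

however many local steps it takes.

The simulator knows the matrices of earlier phases and accesses the current matrix $O$ by queries. It computes $h_k$ at the start of the stage. At the end of the stage, it computes $y_k$ and receives $Z_k$.

In each round it queries $Ox^1_e$ and $Ox^2_e$. It then knows all inner products among the generators of $\mathcal S_i$, because it knows $O$ on $Q$ and knows $\|a_{i,e}\|$. It can therefore execute every local step on coefficient vectors and report every scalar. One query to $O^\top$ then gives the aggregate.

By (9), a phase uses at most $sN/(16C_0)$ queries. Lemma 8 applies to each of them, and to any single additional query.

**The current and later locks stay closed.** We show that $\mathcal S_i\subseteq\mathcal U_k$. Fix $j\ge k$.

First suppose $e(j)=e$. Let $Q^-$ be the queried space at the start of the stage, before $\xi_k$ is used. Lemma 8 and (9) give $\|P_{Q^-}P_{\mathcal N}\|_F^2\le s/16$. Since $\xi_j$ is independent of $(Q^-,\mathcal N)$, Gaussian concentration gives $\|P_{Q^-}u_j\|\le1/2$.

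Block $e$ of any point of $\mathcal S_i$ lies in $Q'=Q+\mathbb Ra_{i,e}$. For each client type, this space would result from one additional query. It is thus reached from $Q^-$ by at most $t_1+3T_0+1\le6c_1N$ queries. By Lemma 8,

$$\|P_{Q'}u_j\|^2\le\tfrac14+6c_1C_0\|u_j\|^2\le\tfrac12 .$$

Hence $\mathrm{dist}(y_j,Q')>1/4$.

Next suppose $e(j)>e$. Block $e(j)$ of any point of $\mathcal S_i$ lies in a plane that is independent of $u_j$. The law of $u_j$ is invariant under rotations of $V$. So the same distance bound follows from spherical concentration.

Finally, given the past, $Z_j$ is a uniform unit vector orthogonal to $Z_{<k}$. Its projection onto $\mathrm{span}\{v^1,v^2,Z_{<k}\}$ therefore has norm at most $1/(6r)$. Since $\|\mathrm{sq}_r\|\le3r$, we get $|z_j|\le1/2$ on $\mathcal S_i$.

**Union bound.** We have used $\Gamma^{O(1)}$ estimates, indexed by queries, locks and client types. Each fails with probability $e^{-\Omega(s)}$, so all hold with probability at least $0.95$.

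On this event the rescaled instance satisfies (A1)–(A3). By Lemma 7(c), the real and simulated runs coincide. The output has $|z_{\bar K}|\le1/2$, so by Lemma 7(b) it is not $\epsilon$-stationary. Averaging over valid instances gives one on which the protocol succeeds with probability at most $0.05/0.95<0.1$. ∎

### B.4 Proof of Proposition 4

Take $E=1$ and $b=\lfloor cK\rfloor$. Let $N$ be the largest multiple of $4$ with $N^{3/2}\le c\Gamma$, and put $n'=4bN$.

**The lock system.** Let $\phi_{k,j}$, for $k\le b$ and $j\le N$, be orthonormal. For each $k$, let $\nu_{k,1},\dots,\nu_{k,N-1}\in[-1,1]^{n'}$ be orthogonal, with squared norms at least $n'/2$. Lock $k$ has $n'$ pairs of clients, with rows

$$\pm N\sum_{j<N}\nu_{k,j}(i)\,(\phi_{k,j}-\phi_{k,j+1}),\qquad i\le n'.$$

The remaining clients have zero rows. Put

$$u_k=y_k=N^{-1/2}\sum_{j\le N}\phi_{k,j},\qquad h_k=2N^{-1/2}\sum_{j\le N/2}\phi_{k,j}.$$

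Then (L1) and (L2) hold with $B=2$ and $g=2N^{3/2}$, and (7) holds for small $c$.

The nonzero singular values of the difference operator on a path of $N$ vertices are at least $2/N$. Since $\theta=1/n$,

$$\mathrm{pen}_1(x)\ge\frac N{\sqrt2}\Big(\sum_{j<N}\langle\phi_{k,j}-\phi_{k,j+1},x\rangle^2\Big)^{1/2}\ge\langle h_k-u_k,x\rangle,$$

with equality at $u_k$. This gives (L3) as before.

**The adversary.** The vectors are fixed during the run. Each new $\phi$ or $Z$ is chosen orthogonal to all earlier such vectors and to all broadcasts so far.

Each new $\nu_{k,j}$ is chosen orthogonal to the earlier $\nu_{k,\cdot}$. It is also chosen orthogonal, for every aggregation so far, to the vector of differences between the weights of the pairs of lock $k$. These are at most $n'/2$ constraints. A vertex of the resulting section of the cube has at least $n'/2$ coordinates equal to $\pm1$, and we take such a vertex.

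Stage $k$ lasts $N/4$ rounds. At its start, fix $\phi_{k,j}$ for $j\le N/2$ and $\nu_{k,j}$ for $j<N/2$. In each round, fix the next $\nu$ to report the scalars, and then the next $\phi$ to report the aggregate. At the end of the stage, fix $Z_k$ and the remaining vectors of lock $k$.

Every broadcast in stage $k$ is orthogonal to $Z_{\ge k}$, to the last $N/4$ vectors of lock $k$, and to all vectors of later locks. It therefore lies in $\mathcal U_k$. By Lemma 7(c) and the orthogonality conditions, vectors not yet fixed contribute nothing to the replies. The replies are thus consistent with the final instance.

Treat the output as a broadcast. If it is produced in fewer than $bN/4=\Omega(K\Gamma^{2/3})$ rounds, it has $z_b=0$. By Lemma 7(b), it is not $\epsilon$-stationary. ∎
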